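# Smoothed Lower Bounds for the Implementor-Adversary Algorithm on Every Uncertainty Set of Large Gaussian Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the implementor-adversary (cutting-plane) algorithm for robust linear programs, with exact implementor steps, one new scenario per iteration and no stabilization. For every polynomially bounded uncertainty set whose normalized Gaussian width $W$ is large, we construct a small instance on which the algorithm needs $2^{W^{\Omega(1)}}$ iterations to reach an inverse-polynomial accuracy. The bound survives every perturbation of the data within an inverse-polynomial radius. For 0/1 scenario sets it follows that the number of iterations, worst-case or smoothed, is quasi-polynomial if and only if the number of scenarios is. The lower bound also applies to ellipsoids, to budgeted sets, and to long-only return maximization under histogram models without tiers in which fewer than half the assets deviate.

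## 1 Introduction

Bienstock [B07] argues that an uncertainty model should be chosen to fit the data and the user's view of risk, even if it has no compact convex reformulation. He solves his non-convex histogram models by alternating between two problems. An *implementor* optimizes against the scenarios found so far, and an *adversary* finds the worst scenario for that decision.

This approach depends on the number of iterations being small, as it was in his experiments. Two explanations suggest themselves. Practical uncertainty sets have a great deal of structure, and real data are noisy. For linear objectives, we show that these two features, even together, guarantee very little.

### 1.0.1 This paper

We let the modeler choose the uncertainty set first, along with a large pool of initial scenarios. We then construct a slow instance for that set and that pool. The only property of the set that matters is a normalized Gaussian width (Theorem 2.2). All instances in a neighborhood of inverse-polynomial radius are slow, however ties are broken.

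For sets of integer vectors with entries bounded by a constant, this gives a classification: the iteration count is quasi-polynomial exactly when the size of the set is (Theorem 2.3). For histogram models without tiers, in which fewer than half the assets deviate, the slow instance can be a fully invested, long-only portfolio problem with no variance term (Theorem 2.4).

Section 2 states the model and the results. Section 3 derives them from a theorem about one convex quadratic, which is proved in the Appendix.

### 1.1 Cutting-plane algorithms

The algorithm is Kelley's method [K60] applied to the worst-case cost. Mutapcic and Boyd [MB09] bound its iteration count by a packing argument, which is exponential in the dimension. Experiments in [FM12] and [BDL16] find it competitive with reformulation, which is available for budgeted and multi-band sets [BS04], [BD13]. Stabilized variants have bounds polynomial in the inverse accuracy [LNN95], [DT16].

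The classical exponential lower bound is Nemirovski's example; see [Ne04, Section 3.3.2]. It uses a function built for the purpose, and it selects an unhelpful point among many minimizers of the model. It does not address a prescribed uncertainty set or perturbed data.

### 1.2 Smoothed analysis

Spielman and Teng [ST04] showed that small random perturbations make a simplex method polynomial, in contrast with examples of the Klee-Minty type [KM72]. Later pivot bounds are polylogarithmic in the number of constraints [V09], [DH20]. One might therefore hope for a similar theorem about scenario generation, at least for well-structured sets. Our results rule this out, for the algorithm studied here, whenever the width is large.

## 2 Our work

Let $U\subset\mathbb R^n$ be compact, and not necessarily convex. An *instance* for $U$ consists of data $(c,G,g,A,b)$ defining the problem

$$\min_{Az\ge b}\ \max_{u\in U}\ \varphi_u(z),\qquad \varphi_u(z)=c^Tz+u^T(Gz+g).\tag{1}$$

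The algorithm starts from a nonempty finite pool $U_0\subset\operatorname{conv}U$, with $\tilde U=U_0$, and repeats three steps.

1. **Implementor problem.** Find any exact minimizer $z$ of $\max_{u\in\tilde U}\varphi_u(z)$ subject to $Az\ge b$. The optimal value is the current lower bound.
2. **Adversarial problem.** Find a scenario $u\in U$ maximizing $\varphi_u(z)$.
3. **Update.** Optionally discard old scenarios whose cuts are slack at $z$. Add $u$ to $\tilde U$.

### 2.1 Perturbation model

A *$\sigma$-perturbation* allows the following changes, all chosen arbitrarily.

- **(P.1)** Each entry of $A$ and $b$, including each zero, moves by at most $\sigma$.
- **(P.2)** Each coefficient of each affine function $\varphi_u$ moves by at most $\sigma$, separately for each $u$.
- **(P.3)** The adversary may return any scenario whose cost is within $\sigma$ of the worst.

The Gaussian width of a bounded set $V$ is $w(V)=\mathbf E\sup_{v\in V}\xi^Tv$, where $\xi$ is a standard Gaussian vector.

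**Definition 2.1** *The normalized width $W(U)$ is the maximum of $w(PU)$ over the $n\times n$ matrices $P$ with $\|P\|\le1$ and $\operatorname{diam}(PU)\le1$.*

Always $W(U)\le\sqrt n$. For the unit ball, $W=\Theta(\sqrt n)$. For the budgeted set $\{u\in[-1,1]^n:\|u\|_1\le\Gamma\}$ with integer $\Gamma\le n$, projecting on $\Gamma$ coordinates gives $W\ge\sqrt{\Gamma/2\pi}$.

### 2.2 Results

**Theorem 2.2** *There are absolute constants $a_1,a_2,W_0>0$ with the following property. Let $U\subset[-n,n]^n$ be compact with $W=W(U)\ge W_0$, and let the pool $U_0$ have at most $2^W$ elements. Then there is an instance for $U$, with at most $n$ variables and $n$ constraints and all entries in $[-1,1]$, such that under every $n^{-a_2}$-perturbation the following hold in each of the first $2^{W^{a_1}}$ iterations:*

*(a) the worst-case cost of the iterate exceeds the optimal value by at least $n^{-a_2}$;*

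*(b) the lower bound is below the optimal value by at least $n^{-a_2}$.*

Consider instances of this size, pools of one scenario, and an exact adversary. The *worst-case count* of $U$ is the largest number of iterations needed to close the gap between the bounds to $n^{-a_2}$. The *smoothed count* is the largest expected number when every entry of $c,G,g,A,b$ first receives independent Gaussian noise of standard deviation $n^{-a_2-4}$. A run ends if its implementor problem has no optimum.

**Theorem 2.3** *Fix $K$, and let $U_n\subseteq\{0,\dots,K\}^n$ be nonempty for each $n$. The following are equivalent:*

*(a) $|U_n|\le2^{(\log n)^{O(1)}}$;*

*(b) the worst-case count of $U_n$ is at most $2^{(\log n)^{O(1)}}$;*

*(c) the smoothed count of $U_n$ is at most $2^{(\log n)^{O(1)}}$.*

*If $|U_n|\ge2^{n^{\Omega(1)}}$, then both counts are at least $2^{n^{\Omega(1)}}$.*

In the histogram model of [B07], without tiers or idiosyncratic errors, asset $j$ has return $\bar\mu_j(1-t_j)$. We are given $0=\gamma_0<\gamma_1<\dots<\gamma_K\le1$ and integers $n_i\le N_i$. The adversary assigns between $n_i$ and $N_i$ assets to band $i$, where $\gamma_{i-1}\le t_j\le\gamma_i$. Unassigned assets have $t_j=0$.

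**Theorem 2.4** *There are absolute constants $a_3,m_0$ with the following property. Take any such histogram on $n$ assets with*

$$\sum_iN_i<n/2,\qquad m=\sum_iN_i\gamma_i/\gamma_K\ge m_0.$$

*Then there are nominal returns $\bar\mu\in\{1/4,1\}^n$ and at most $3n$ linear equations and inequalities, with coefficients in $[-1,1]$ and including $x\ge0$ and $\sum_jx_j=1$, for which the following holds. The algorithm for maximizing worst-case return, started at a nominally optimal portfolio, has gap at least $\gamma_Kn^{-a_3}$ for $2^{m^{a_1/3}}$ iterations.*

*This remains true if $\bar\mu$, the $\gamma_i$ and all constraint coefficients move by at most $\gamma_Kn^{-a_3}$, provided equations remain equations and the $\gamma_i$ still define a histogram.*

### 2.2.1 Comments on the results

(i) The linear objective matters. Suppose a risk term $x^TQx$ with $Q\succeq\varrho I$ is added, and the set of returns has diameter $\Delta$. A step from $x$ to $x'$ then raises the lower bound by at least $\varrho\|x'-x\|^2$, while the gap at $x'$ is at most $\Delta\|x'-x\|$. An iteration with gap $\tau$ therefore gains at least $\varrho\tau^2/\Delta^2$. This argument is standard; see [TVSL10] for sharper bounds. A well-conditioned variance term thus gives a guarantee that noise and structure do not.

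(ii) The instances of Theorem 2.4 have compact linear reformulations. The theorem concerns the Basic Algorithm of [B07], not the amended algorithm there, which solves such a reformulation first.

(iii) We make no claim about inexact implementor steps or several new cuts per iteration. The constants are not optimized, and the results are asymptotic.

## 3 From one quadratic to every uncertainty set

**Theorem 3.1** *For every large $J$ there are*

- *a polytope $Z\subset\mathbb R^d$, with $d\le J^{12}$, given by $O(d^2)$ inequalities with coefficients in $[-3,3]$,*
- *a quadratic $f$ with coefficients $O(J^2)$ and Hessian $\succeq I/2$, and*
- *a vector $v^0\in\{\pm1\}^d$ and a number $\delta$ with $J^{-O(1)}\le\delta\le1$,*

*with the following property. Let $\hat Z$ be obtained by changing each coefficient of $Z$ by at most $\delta$. Then $0\in\hat Z\subset[-2,2]^d$.*

*Run Kelley's method on $\hat Z$ from any point that minimizes $(v^0)^Tz$ over $\hat Z$ to within $\delta$. Each cut may be any affine function whose coefficients are within $\delta$ of those of the tangent to $f$ at the iterate, and slack cuts may be discarded. Then, for $2^J$ iterations, every iterate has $f\ge\min_{\hat Z}f+10$, and every cutting-plane model has minimum at most $\min_{\hat Z}f-10$.*

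An exponentially long run must make exponentially small progress on most steps. The model must then be extremely flat in many directions, and noise would seem to prevent that. In our construction the algorithm restores the flatness itself. Each unused variable moves to an end of a short interval, which reveals the sign of its residual slope, and the next tangent corrects that slope. This resembles the error correction in $\beta$-encoders [DDGV06].

### 3.1 General uncertainty sets

We use the following form of the Dvoretzky-Milman theorem [V18, Theorem 11.2.4]. If $V$ lies in the unit ball of $\mathbb R^n$ and $\Gamma$ is an $n\times k$ standard Gaussian matrix, then

$$\mathbf E\sup_{\|y\|=1}\Big|\sup_{v\in V}v^T\Gamma y-w(V)\Big|=O(\sqrt k).\tag{2}$$

*Proof of Theorem 2.2.* Apply Theorem 3.1 with $J=\lceil W^{a_1}\rceil$. For small $a_1$, the numbers of variables and constraints are less than $W$.

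Write $f(z)=\frac12\|Bz+h\|^2+f_0$ with $B$ positive definite, and put $y(z)=(T,Bz+h)\in\mathbb R^{d+1}$. Let $\ell_{z'}$ be the tangent to $f$ at $z'$. For $z,z'\in[-2,2]^d$, expanding the square root gives

$$T\,\frac{y(z')^Ty(z)}{\|y(z')\|}=T^2-f_0+\ell_{z'}(z)+O(J^{O(1)}/T^2).\tag{3}$$

Fix $T=J^{O(1)}$ so that the error is at most $\delta/4$ and the left side exceeds 3.

Let $P$ attain $W(U)$, and fix $u_0\in U_0$. The sets $P(U-u_0)$ and $P(U_0-u_0)$ lie in the unit ball. The first has width $W$, and the second has width at most $\sqrt{2\ln|U_0|}\le\sqrt{2W}$. By (2) and Markov's inequality there is a matrix $\Gamma$, with $\|\Gamma\|=O(n)$, such that $v(u)=\Gamma^TP(u-u_0)/W$ satisfies

$$\Big|\max_{u\in U}v(u)^Ty-\|y\|\Big|\le\vartheta\|y\|\quad\forall y,\qquad\|v(u)\|\le\vartheta\quad\forall u\in U_0.\tag{4}$$

Here $\vartheta=\Theta(W^{-1/2})$. Taking $a_1$ small puts $\vartheta$ below any prescribed power of $1/J$. Define

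$$\varphi_u(z)=\frac{\delta}{8d}(v^0)^Tz+T\,v(u)^Ty(z).$$

This has the form (1), up to a constant independent of $u$. Dividing the objective by $n^{O(1)}$ and the constraints by 3 normalizes the entries. We work in the original units. For large $a_2$, a perturbation moves the constraint coefficients by at most $\delta$ and each $\varphi_u$ by at most $\vartheta$ on $[-2,2]^d$, and it permits the adversary an error of at most $\vartheta$.

Let $u$ be returned at $z'$. By (4), $\|v(u)\|\le1+\vartheta$ and $v(u)^Ty(z')\ge(1-O(\vartheta))\|y(z')\|$. Hence $v(u)$ is within $O(\sqrt\vartheta)$ of $y(z')/\|y(z')\|$. By (3), the perturbed cut differs from $T^2-f_0+\ell_{z'}$ by at most $\delta$ on the cube, and so by at most $\delta$ in each coefficient. In particular, the perturbed worst-case cost is within 2 of $T^2-f_0+f$.

Each pool cut equals $\frac{\delta}{8d}(v^0)^Tz+O(T^2\vartheta)$. The first iterate therefore minimizes $(v^0)^Tz$ to within $\delta$. Moreover, the pool cuts lie below every adversarial cut by at least 1 on the cube, so they play no further role.

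The run is thus one of those covered by Theorem 3.1. Normalizing the objective gives (a) and (b). ■

### 3.2 Discrete scenario sets

*Proof of Theorem 2.3.* If no cuts are discarded, a repeated scenario closes the gap. Both counts, which refer to this standard form of the algorithm, are therefore at most $|U_n|+1$.

Let $k$ be the largest number of coordinates on which the projection of $U_n$ contains a product of two-element sets. Natarajan's lemma [Na89], [SB14, Lemma 29.4] states that $|U_n|\le(n(K+1)^2)^k$. If $k\ge1$, let $P$ be that projection divided by $K\sqrt k$. Each two-element set contributes at least $1/\sqrt{2\pi}$ to the width before scaling, so

$$W(U_n)^2\ge\frac{k}{2\pi K^2}=\Omega\!\left(\frac{\log|U_n|}{\log n}\right).$$

With probability $1-o(1)$, every noise entry is at most $n^{-a_2-3}$ in absolute value, and the noise is then an $n^{-a_2}$-perturbation. By Theorem 2.2, either $W(U_n)<W_0$ or both counts are at least $\frac12 2^{W(U_n)^{a_1}}$, for large $n$. All the claims follow. ■

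### 3.3 Histogram model

*Proof of Theorem 2.4.* Let $t\in\mathbb R^{n-1}$ have $N_i$ entries equal to $\gamma_i$, for each $i$, and all other entries zero. Its mean $\bar t$ is at most $1/2$. Let $U$ consist of the permutations of $(t-\bar t\mathbf1)/\gamma_K$.

Pair each nonzero entry with its own zero entry. Considering only swaps within pairs gives $w(U)\ge m/\sqrt\pi$. Since $\operatorname{diam}U\le\sqrt{2m}$, we have $W(U)\ge\sqrt{m/2\pi}$. Take the instance of Theorem 2.2 for $U$ and $U_0=\{0\}$.

Set $\bar\mu=(1,\dots,1,1/4)$, and let $\Pi$ be the projection orthogonal to $\mathbf1$. Map $z$ to the portfolio

$$x_n=\frac1n+\frac{\zeta\gamma_K\,c^Tz}{3/4-\bar t},\qquad(x_1,\dots,x_{n-1})=\frac{1-x_n}{n-1}\mathbf1+\zeta\,\Pi(Gz+g).\tag{5}$$

Choose $\zeta=n^{-O(1)}$ so that all weights lie in $[0.9/n,1.1/n]$ for $z\in[-2,2]^d$.

Applying (4) to $y=(0,Bz)$, and using $U\perp\mathbf1$, gives $\|\Pi Gz\|\ge n^{-O(1)}\|z\|$. So (5) has an affine left inverse $z(x)$ with coefficients $n^{O(1)}$. The portfolio constraints are $x\ge0$, the rescaled inequalities $Az(x)\ge b$, and equations for the image of (5). The equations are $\sum_jx_j=1$ and others with orthonormal normals orthogonal to $\mathbf1$.

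All exposures $\bar\mu_jx_j$ are positive, and that of asset $n$ is the smallest. An optimal adversary therefore fills every band, uses its upper limit, and leaves asset $n$ alone. Its response is a permutation of $t$. The corresponding negative return is a common constant plus $\zeta\gamma_K\varphi_u(z)$. The negative nominal return is a constant plus a positive multiple of $c^Tz$, so the starting point is also the required one.

Now perturb the data by $\gamma_Kn^{-a_3}$. The perturbed equations are solved by an affine map whose coefficients are within $\gamma_Kn^{O(1)-a_3}$ of those of (5). The constraints $x\ge0$ remain slack, and the adversary's responses keep the same form. Substituting this map gives an $n^{-a_2}$-perturbation of the instance when $a_3$ is large. Theorem 2.2 completes the proof. ■

## 4 Conclusion

For the unstabilized algorithm with a linear objective, no uncertainty set of large normalized width guarantees fast convergence, even on perturbed data. Such a guarantee must come from elsewhere: curvature in the objective, restrictions on the constraints, or a change in the algorithm. It remains open whether the exponent $W^{a_1}$ can be improved to $\Omega(W^2)$.

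## A Appendix

Here we prove Theorem 3.1, with notation local to this Appendix. Let $q\in[J^4,2J^4]$ be prime, and set

$$M=J^2,\quad\alpha=J^{-13},\quad L=\lceil C_0\log J\rceil,\quad\varepsilon=(3/4)^{L-1},$$
$$\beta=10^6\varepsilon,\quad\eta=\varepsilon^2,\quad\delta=\varepsilon^4.$$

We write $O^*(X)$ for a quantity bounded in absolute value by $J^CX$, for large $J$, where the absolute constant $C$ does not depend on $C_0$. Finitely many such constants occur. We choose $C_0$ last, so that $O^*(\sqrt\varepsilon)=o(1)$ as $J\to\infty$.

### A.1 The schedule

There is a *module* for each binary word $\omega$ with $|\omega|\le J$. If $|\omega|<J$, the module has *items* $(\omega,1),\dots,(\omega,L+3)$:

- the first $L$ items are *probes*;
- item $(\omega,L+1+b)$, for $b\in\{0,1\}$, is a *call* leading to module $\omega b$;
- the last item is the *exit*.

If $|\omega|=J$, the only item is $(\omega,1)$, and it is an exit.

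Probes and exits are *stops*. We order the stops depth first: the probes of $\omega$, the stops in and below $\omega0$, those in and below $\omega1$, and the exit of $\omega$. There are more than $2^J$ stops, and the algorithm will spend one iteration on each.

The *route* of a stop $t$ consists of $t$ and the calls leading to its module. It *passes* $(\omega,i)$ if it contains a later item of module $\omega$. The *stack* $S(t)$ is the set of passed items, ordered by $|\omega|$ and then by $i$.

We name the cuts by the items that are not exits. A probe's cut is *born* at that probe. A call's cut is born at the exit of the called module. Thus one cut is born at every stop but the last.

A cut $a=(\omega,i)$ is on the stack from the stop $t_a$ following its birth through the exit of $\omega$. It is the last element of $S_a:=S(t_a)$. Every nonempty stack begins with $o=(\emptyset,1)$. Any other cut $a$ has the same predecessor $a^-$ in all stacks. If $a\ne o$ is a probe, it is born at $t_{a^-}$.

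Define weights by $\lambda_o=1$ and $\lambda_a=\rho_a\lambda_{a^-}$. For $a=(\omega,i)$, the ratio $\rho_a$ is $3/4$ if $i\le L$, is 10 if $i=L+1$, and is 100 if $i=L+2$. Induction from the deepest modules, using $\lambda_{(\omega,L)}=\varepsilon\lambda_{(\omega,1)}$, gives:

**(S.1)** In any stack, the cuts in and below module $\omega b$ have total weight at most $4\lambda_{(\omega,L+b)}$. The cuts other than $o$ have total weight at most 4. The cuts from $a$ onward have total weight at most $1100\lambda_a$.

The *class* of a word is its length together with its last letter. Whenever last letters are needed, we pad on the left with zeros. The *type* of $(\omega,i)$ is the class of $\omega$ together with $i$. A type $v'$ *succeeds* $v$ if some cut of type $v'$ has a predecessor of type $v$. A stack has at most one cut of each type, and two of its types are related by succession only if the cuts are consecutive. The ratio $\rho_a$ depends only on the type.

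Module $\omega b$ is *finished* at $t$ if $(\omega,L+1+b)\in S(t)$. The definitions give:

**(S.2)** Let $c\in S(t)$. The route at the birth of $c$ consists of calls on the route of $t$, the item $c$, and, if $c$ is a call, the exit of a finished module. The stack at that birth consists of the cuts before $c$ in $S(t)$ and the cuts of that finished module, if any. A finished module differs in class from every module on the route of $t$.

### A.2 The instance

We compress the modules by polynomial evaluation, as in the designs of [NW94]. For $r\in\mathbb F_q$, the $r$-th *label* of $\omega$ is

$$\Big(r,\ |\omega|,\ \text{number of ones in }\omega,\ \text{last two letters of }\omega,\ \sum_j\omega_jr^j\bmod q\Big).$$

Distinct words share at most $J$ labels. A label $u$ of $\omega$ determines the corresponding label $ub$ of $\omega b$, and $ub$ arises from at most two labels $u$. A label of $\omega0$ determines the corresponding label of $\omega1$.

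There is a variable $y_{u,i}$ for each label $u$ and item number $i$. The *variables of item* $(\omega,i)$ are the $q$ variables given by the labels of $\omega$. There is also a variable $s_v$ for each cut type $v$ other than that of $o$, for which we set $s_v=0$. The vector $z=(y,s)$ has dimension $d\le J^{12}$.

Put $I_u=1$ for labels of the empty word. Otherwise let $I_u$ be the sum of $y_{u',L+1+b}$ over $u'b=u$. Define

$$R_{u,i}=I_u-\sum_{l\le i}y_{u,l},\qquad\bar R_v=\frac1q\sum_{(u,i)\text{ of type }v}R_{u,i},\qquad D_v=s_v-\sum_{v'\text{ succeeds }v}\rho_{v'}s_{v'}.$$

Let $k$ index a variable of a stop. Its label determines the type $v$ of the cut born there. Set

$$\Phi_k=\alpha D_v+\beta\bar R_v+\Psi_k,$$

omitting $\beta\bar R_v$ if the cut is $o$. Here $\Psi_k$ is the sum of those of the following that apply:

- $\varepsilon R_{u',i'}$, where $y_{u',i'}$ is the variable of the next stop with the same $r$, unless the cut born has item number $L+2$;
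- $\varepsilon(600y_{u,L+2}+800y_{u,L+3})$, if $k=(u,1)$ belongs to a probe;
- $2000R_{u,L+3}$, if $k=(u,L)$.

For the last stop, set $\Phi_k=0$.

Give weight $w_k=100$ to the variables of first calls, and $w_k=1$ to those of second calls and to the $s_v$. For a stop at which $(\omega,i)$ is born, put

$$w_k=M+X-X'-\alpha.$$

Here $X$ is the sum of $w+\alpha$ over the calls leading to $\omega$. The number $X'$ is $w+\alpha$ for the item $(\omega,i)$ if that item is a call, and is 0 otherwise. The label determines both numbers. For the last stop, put $w_k=M$. Our quadratic is

$$f(z)=\frac12\sum_kw_kz_k^2+\frac{\alpha}{2q}\sum_{\text{item types }v}\Big(\sum_{k\text{ of type }v}y_k\Big)^2+\sum_{\text{stop variables }k}y_k\Phi_k(z).\tag{6}$$

Let $\eta_k=\eta/J$ for stop variables and $\eta_k=\eta$ for all others. Put $m_k=w_k\eta_k\ge\eta$. The Hessian $H$ satisfies

$$\sum_l\big|H_{kl}-w_k\mathbf1_{k=l}\big|\,\eta_l=o(m_k)\quad\text{for all }k.\tag{7}$$

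Indeed, the terms with coefficient 2000 contribute $O(L\eta)$ in a stop row, where $m_k\sim J\eta$, and $O(\eta/J)$ in a call row. All other terms contribute $O(d\alpha\eta)$.

By (7) and Gershgorin's theorem, $H\succeq\frac12\operatorname{diag}(w)$. The linear part of $f$ has bounded coefficients and involves only $O(qL)$ stop variables. Hence $f\ge-q$ everywhere. Also $f(0)=0$.

Partition the $y$ variables into *groups*: the triples $\{y_{u,L+1},y_{u,L+2},y_{u,L+3}\}$, and singletons for the rest. The first constraints of $Z$ are

$$y_k\ge-\eta_k,\qquad\sum_{k\in\text{group}}\frac{y_k+\eta_k}{1+\eta_k}\le1,\qquad-1\le s_v\le\eta.\tag{8}$$

The remaining constraints refer to points that we define next.

### A.3 The ideal run

For a stop $t$, let $y(t)$ be the indicator vector of the *route variables*, that is, the variables of the items on its route. At $y(t)$, $R_{u,i}$ is 1 if $y_{u,i}$ is a variable of a passed item, and 0 otherwise. Thus $\bar R_v$ indicates whether type $v$ is on the stack, and $0\le\Psi_k\le801\varepsilon$. For $a\in S(t)$, the value of $\Psi_k$ is the same for all $q$ variables of the birth stop of $a$. Call it $\psi_a$.

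The *stack variables* of $t$ are the $s_v$ whose type occurs in $S(t)\setminus\{o\}$. We set all other $s_v$ to zero. We determine the stack variables, and a number $\theta(t)$, from

$$\alpha D_a+\beta\,\mathbf1_{a\ne o}+\psi_a=\theta(t),\qquad a\in S(t),\tag{9}$$

where a cut used as a subscript stands for its type. Since $\sum_a\lambda_aD_a$ telescopes to zero, the solution is

$$\theta=\frac{\beta\Lambda+\sum_a\lambda_a\psi_a}{1+\Lambda},\qquad s_a=\sum_{c\text{ from }a\text{ onward}}\frac{\lambda_c}{\lambda_a}D_c,\qquad\Lambda=\sum_{a\ne o}\lambda_a.$$

If there are stack variables, then $3/4\le\Lambda\le4$. In that case

$$\tfrac37\beta\le\theta\le0.81\beta,\qquad-1100\beta/\alpha\le s_a\le-\beta/(6\alpha).\tag{10}$$

Write $p(t)=(y(t),s(t))$. For a cut $c$, let $p_c$ be this point at the birth of $c$. Let $\ell_c$ and $g_c$ be the tangent and the gradient of $f$ at $p_c$.

We complete $Z$ with *gates*. For each $y$ variable $l$ and each variable $k$ such that $y_l(t)=1$ always implies $p_k(t)=0$, impose

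$$y_k\le\eta_k+2(1-y_l)\qquad\text{or}\qquad-s_k\le\eta+2(1-y_l),\tag{11}$$

according to the kind of $k$.

Whenever $p_k(t)=0$, some gate for $k$ has $y_l(t)=1$. To find $l$, take the item of the route at the depth of $k$, or the stop $t$ if the route is shorter, and use its variable with the same $r$ as $k$ (any $r$ if $k$ is an $s$ variable). This works because a route has at most one item at each depth and none below a stop, and that item determines the stack types at its depth.

All constraints of $Z$ have slack at least $\eta/J$ at 0. Together with (8), this gives $0\in\hat Z\subset[-2,2]^d$.

**Lemma A.1** *Let $t$ be a stop and $k$ a stop variable.*

*(a) $\Phi_k(p(t))$ is $O(\varepsilon)$, and it is either 0 or at least $\varepsilon$. It is positive if $\Phi_k$ involves a stack variable of $t$.*

*(b) Suppose $k$ belongs to a stop that lies in a module on the route of $t$ and is not passed. Then $\Phi_k$ vanishes at $p(t)$ and at $p_c$ for every $c\in S(t)$.*

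*Proof.* If there are no stack variables, every $\Phi_k$ vanishes at $p(t)$. Otherwise let $v$ be the cut type associated with $k$. If $v$ is the type of some $a\in S(t)$, then $\Phi_k=\theta-\psi_a+\Psi_k\ge\beta/4$. If not, then $s_v=\bar R_v=0$, and each remaining summand is 0 or at least $\varepsilon$. With (10), this proves (a).

Inspection of $\Psi_k$ shows that $\Phi_k(p(t))$ can be nonzero only if $S(t)$ contains the type $v$ or a successor of it. For (b), we check that these types occur neither in $S(t)$ nor in a finished module. By (S.2), this suffices.

If $k$ belongs to a probe $(\omega,i)$, then $t$ is a probe of $\omega$ with number at most $i$. The relevant types are unpassed types in the class of $\omega$, or lie deeper than $\omega$. Neither kind occurs.

If $k$ belongs to the exit of $\omega b$, the relevant types are unpassed calls in the class of $\omega$ and, when $b=0$, the first item in the class of $\omega1$. In the latter case no child of $\omega$ is finished. Again none of the types occurs. ■

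**Lemma A.2** *Let $a$ be born before $t$. If $a\in S(t)$, then $\ell_a(p(t))=q(\theta(t)-M/2)+O^*(\varepsilon^2)$. Otherwise $\ell_a(p(t))\le-q(M+1)/2$.*

*Proof.* Let $a=(\omega,i)$ and $p=p(t)$. The squares of the $s_v$ contribute $O^*(\varepsilon^2)$. The last sum in (6) contributes

$$\sum_k\big[y_k(p_a)\Phi_k(p)+y_k(p)\Phi_k(p_a)-y_k(p_a)\Phi_k(p_a)\big].$$

This is always $O(q\varepsilon)$. If $a\in S(t)$, it equals $q\theta(t)$, by (9) and Lemma A.1(b).

If $a\in S(t)$, the two routes share only the calls leading to $\omega$, both as variables and as types. The remaining terms of (6) therefore give

$$q\big[X-\tfrac12(X+X'+w_k+\alpha)\big]=-qM/2,$$

where $w_k$ is the weight of the birth stop.

If $a\notin S(t)$, the route of $t$ avoids $\omega$. It misses the last call leading to $\omega$, which lowers this value by at least $q$. Coincidences of labels add at most $2MJ=o(q)$, and coincidences of types add $o(q)$. ■

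We next list the *terms* that make up $g_c$, for $c=(\omega,i)$.

- **(T.1)** On a $y$ variable $k$: the term $w_ky_k(p_c)$; the term $\alpha$, if the birth route has an item of the type of $k$; and the term $\Phi_k(p_c)$, if $k$ is a stop variable.
- **(T.2)** Positive derivatives of the $\Phi$'s of the birth stop: $\beta$, $\varepsilon$ or 2000 on call variables occurring in the relevant $I_u$; and, if $i=1$, $600\varepsilon$ and $800\varepsilon$ on the variables of the second call and the exit of $\omega$.
- **(T.3)** Negative derivatives of those $\Phi$'s: if $c\ne o$, $-\beta$ on every variable in the class of $\omega$ with item number at most $i$; if $i\le L+1$, $-\varepsilon$ on the variables of $t_c$ and of the earlier items in its module; and if $i=L$, $-2000$ on the variables of all items of $\omega$.
- **(T.4)** On $s_v$: $q\alpha$ if $v$ is the type of $c$; $-q\alpha\rho_v$ if $v$ succeeds that type; and $s_v(p_c)$.

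Every nonzero term has absolute value at least $\varepsilon$.

Fix a cut $a$; route and stack variables now refer to $t_a$. A variable $k$ is *free* if it receives no nonzero term from any $c\in S_a$. Otherwise it is *fixed*, and we put $\tau_k=\lambda_c$ for the first such $c$. Stack variables are fixed.

The *binding set* $B_a$ consists of the following constraints from (8):

- for each group containing a route variable, the group inequality and the lower bounds of its other variables;
- for every other fixed $y$ variable, its lower bound;
- for every fixed $s$ variable that is not a stack variable, its upper bound.

For $F\in B_a$, let $n_F$ be the gradient of its slack. Let $\tau_F$ be the largest $\tau_k$ in the group in the first case, and the variable's own $\tau_k$ in the other cases.

**Lemma A.3** *Let $|\lambda'_c/\lambda_c-1|\le0.01$ for $c\in S_a$, and put $P=\sum_c\lambda'_cg_c$.*

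*(a) All variables in a group containing a route variable are fixed.*

*(b) Outside the stack variables, $P=\sum_{F\in B_a}\pi_Fn_F$ for unique numbers $\pi_F$, and $\pi_F\ge\varepsilon\tau_F/3$.*

*(c) If $a'$ has predecessor $a$, then $\pi_F=O^*(\lambda_a)$ for every $F\in B_a\setminus B_{a'}$.*

*Proof.* By (T.3), a $y$ variable receives a negative term only in the four cases below.

*Case 1: it has the type of some $c\in S_a$, and it is not in a triple containing a route variable.* The cut $c$ contributes $\alpha\lambda'_c$. By (S.1), the terms $-\beta$ and $-\varepsilon$ total $O(\varepsilon\lambda_c)$. A term $-2000$ arises only if the variable belongs to the probe $c$ itself. Its weight is then at most $1.01\lambda_c$, while $c$ also contributes $w_k\lambda'_c$ with $w_k\sim M$.

*Case 2: it belongs to the first item of a finished module $\omega b$.* Its only negative contribution is $-\varepsilon\lambda'_{(\omega,L+b)}$. The next cut has at least ten times the weight and contributes a term of at least $\varepsilon$. That term is $\Phi_k$, by Lemma A.1(a), or $w_k$ if $|\omega b|=J$.

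In both cases the negative contributions total at most a quarter of the positive ones. So $P_k\ge\varepsilon\tau_k/3$. The same bound holds for fixed $y$ variables with no negative term.

*Case 3: it belongs to $t_a$, and its group is a singleton.* By (S.2) and Lemma A.1(b), its only nonzero term is $-\varepsilon$, from $a$. So $P_k=-\varepsilon\lambda'_a$ and $\tau_k=\lambda_a$.

*Case 4: it is in a triple of a module $\omega$ with $(\omega,L)\in S_a$.* These are exactly the triples containing a route variable. Put $\lambda=\lambda_{(\omega,L)}$. By (S.2) and Lemma A.1(b), no cut before $(\omega,1)$ contributes to the triple, and the exit receives no $\Phi$ term. Hence $\tau_F\le\lambda/\varepsilon$. Using (S.1), the values of $(P_k+2000\lambda'_{(\omega,L)})/\lambda$ are as follows, up to 1% and $o(1)$.

| Route uses | First call | Second call | Exit |
|---|---|---|---|
| first call | 0 to 400 | 600 | 800 |
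| second call | 1000 | 600 to 640 | 800 |
| exit | 1000 | 1600 | 800 |

The route variable has $P_k\le-1000\lambda$, and it is cheaper than the other two by at least $140\lambda$. So the three multipliers lie between $100\lambda$ and $O(\lambda)$.

Finally, an $s$ variable that is not a stack variable receives only nonpositive terms. This proves (a) and (b).

For (c), fixed variables stay fixed as the stack grows. Only the following constraints can leave the binding set:

- the group inequalities of $t_a$, whose multipliers are $O(\varepsilon\lambda_a)$;
- the upper bound on $s_{a'}$, whose multiplier is $q\alpha\rho_{a'}\lambda'_a$ by (S.2);
- if $a'$ is a call, constraints in the triples of its module, whose multipliers are $O(\lambda_a)$.

Any other variable that joins the route was free for $a$. ■

### A.4 The perturbed run

Hats denote perturbed cuts and constraints. We say that a point is *close* to $p(t)$ if it differs from $p(t)$ by at most $\varepsilon^{3/2}$ in each stack variable, and by at most $1.01\eta_k$ in every other variable $k$.

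Let $v^0$ equal $-1$ on the variables of the first stop and on $s$, and $+1$ elsewhere. Its minimizer over $Z$ is the vertex where the first stop's variables equal 1, the other $y_k$ equal $-\eta_k$, and each $s_v$ equals $\eta$. Exactly $d$ bounds are tight there, and the other constraints have slack at least $\eta/J$. The perturbed vertex is therefore feasible and moves by $O^*(\delta)$. Every point of $\hat Z$ satisfies those $d$ bounds up to $O^*(\delta)$. So the first iterate is within $O^*(\delta)$ of the vertex, and it is close to the first ideal point.

We prove the next three lemmas together, by induction on the birth of $a$. We assume that the iterates up to and including the one, $z_a$, at which $a$ is born are close to their ideal points, and that the lemmas hold for earlier cuts. The $O^*$ estimates are derived afresh at each step from hypotheses with fixed constants, so they do not accumulate.

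**Lemma A.4** *Put $e_a=\hat g_a-g_a$.*

*(a) Every coefficient of $\hat\ell_a-\ell_a$ is $O^*(\varepsilon^{3/2})$.*

*(b) If $k$ is free for $a$, then $|z_{a,k}|\le1.01\eta_k$ and $e_{a,k}=w_kz_{a,k}+o(m_k)$.*

*(c) If $a\in S(t)$, then $\hat\ell_a(p(t))=\ell_a(p(t))+O^*(\varepsilon^2)$.*

*Proof.* With $h=z_a-p_a$, we have on $[-2,2]^d$

$$\hat\ell_a(z)-\ell_a(z)=h^TH(z-p_a)-\tfrac12h^THh+O^*(\delta).$$

This gives (a).

Let $s_v$ be a stack variable at $p_a$. If $H_{k,s_v}\ne0$, then either $k$ is $s_v$ or $\Phi_k$ involves $s_v$. In both cases $k$ receives a nonzero term from $a$, by (10) and Lemma A.1(a). So a free $k$ is not coupled to these variables. It also has $p_{a,k}=0$. Now (7) gives (b).

By Lemma A.1, no stop variable equal to 1 at $p_a$ or at $p(t)$ is coupled to $s_v$. The $s_v$ coordinate of $H(p(t)-p_a)$ is therefore $O^*(\varepsilon)$. Outside the stack variables of $p_a$, the coordinates of $h$ are $O(\varepsilon^2)$. This gives (c). ■

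Let $N_a$ be the square matrix with columns $\hat g_c$, for $c\in S_a\setminus\{o\}$, and $\hat n_F$, for $F\in B_a$, restricted to the fixed variables. Its unperturbed version is block triangular. By (T.4), the block for the stack variables is within $O^*(\varepsilon)$ of a bidiagonal matrix whose inverse has entries at most $1100/(q\alpha)$. The block for the binding constraints is block diagonal with bounded inverse. Hence $\|N_a^{-1}\|=O^*(1)$.

There are thus unique multipliers, with $\hat\lambda_o=1$, such that

$$\nu^a=\sum_{c\in S_a}\hat\lambda_c\hat g_c-\sum_{F\in B_a}\hat\pi_F\hat n_F$$

vanishes on the fixed variables. The vector $\nu^a$ is the residual slope. The next lemma shows that it shrinks with $\lambda_a$, even when $\lambda_a$ is exponentially smaller than the noise.

**Lemma A.5** *We have $\hat\lambda_c=(1+o(1))\lambda_c$ for $c\in S_a$. Each $\hat\pi_F$ is within a factor 2 of the number $\pi_F$ given by Lemma A.3 for $\lambda'=\hat\lambda$. For every free $k$,*

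$$|\nu^a_k|\le2m_k\lambda_a.\tag{12}$$

*Proof.* Define

$$E=\sum_c\hat\lambda_ce_c-\sum_F\hat\pi_F(\hat n_F-n_F),$$

so that $\nu^a=P-\sum_F\hat\pi_Fn_F+E$. On free variables, $\nu^a=E$.

If $a=o$, the multipliers are $O^*(1)$ and $E=e_o+O^*(\delta)$. The claims then follow from Lemmas A.3 and A.4. So let $a\ne o$, and let $\Delta$ denote the change from $a^-$ to $a$, counting absent multipliers as zero.

*Step 1: size of the errors.* The changes in the multipliers of $S_a\setminus\{o\}$ and $B_a$ solve a system with matrix $N_a$, up to signs. Its right side consists of $\nu^{a^-}$ and the contributions of $B_{a^-}\setminus B_a$. This is $O^*(\lambda_a)$, by induction and Lemma A.3(c). So all multipliers change by $O^*(\lambda_a)$, and

$$\Delta E=O^*(\varepsilon^{3/2})\lambda_a.$$

The same holds at each earlier position of the stack. For a fixed $k$, start from (12) just before $k$ becomes fixed, or from the case $a=o$, and sum the later changes using (S.1). This gives

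$$E_k=O^*(\varepsilon^{3/2})\tau_k.\tag{13}$$

*Step 2: the multipliers.* For $c\in S_a\setminus\{o\}$, (T.4) and (S.2) show that the row of $s_c$ reads

$$q\alpha\big(\hat\lambda_c-\rho_c\hat\lambda_{c^-}\big)+\sum_{c'\text{ after }c}\hat\lambda_{c'}\,s_c(p_{c'})+E_{s_c}=0,\tag{14}$$

and that $\tau_{s_c}=\lambda_{c^-}$. Put $x_c=\hat\lambda_c/\lambda_c$. By (10), (13) and (S.1),

$$|x_c-x_{c^-}|\le O^*(\varepsilon)\big(1+\max_{c'}|x_{c'}|\big).$$

The stack has length $O(JL)$ and $x_o=1$, so $x_c=1+O^*(\varepsilon)$.

Lemma A.3 now applies. By (13), $\hat\pi_F=\pi_F+O^*(\varepsilon^{3/2})\tau_F$, while $\pi_F\ge\varepsilon\tau_F/3$. This proves the first two claims.

*Step 3: the residual slope.* For $c\ne a$, subtract equation (14) for $a^-$ from that for $a$. By Step 1,

$$\Delta\hat\lambda_c-\rho_c\Delta\hat\lambda_{c^-}=O^*(\varepsilon)\lambda_a.$$

Since $\Delta\hat\lambda_o=0$, (S.1) gives $\Delta\hat\lambda_c=O^*(\varepsilon)\lambda_a$ for all $c\ne a$. A variable $k$ that is free for $a$ is free for every earlier cut of the stack. So Lemma A.4(b) yields

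$$\nu^a_k=\nu^{a^-}_k+\lambda_a\big(w_kz_{a,k}+o(m_k)\big).\tag{15}$$

If $a$ is a call, then $\lambda_a\ge10\lambda_{a^-}$, and (12) is immediate.

If $a$ is a probe, then $\lambda_{a^-}=\frac43\lambda_a$, and $z_a$ is the iterate described by Lemma A.6 for $a^-$. Put $\chi=|\nu_k^{a^-}|/(m_k\lambda_a)$, which is at most $8/3$. If $\chi<2/3$, then (15) gives

$$|\nu^a_k|/(m_k\lambda_a)\le2/3+1.01+o(1)<2.$$

Otherwise Lemma A.6 gives $w_kz_{a,k}=-(1+o(1))m_k\operatorname{sign}\nu^{a^-}_k$. The same ratio is then $|\chi-1|+o(1)<2$. ■

**Lemma A.6** *Let $z$ be any optimal solution of the implementor problem that follows the birth of $a$. Then all cuts in $S_a$ are tight, and $z$ is close to $p(t_a)$. The optimal value is $-qM/2+o(q)$. For every free $k$ with $|\nu^a_k|\ge m_k\lambda_a/2$,*

$$z_k=-(1+o(1))\,\eta_k\operatorname{sign}\nu^a_k.$$

*Proof.* By induction, each earlier cut of $S_a$ has been tight at every iterate since its birth, so none has been discarded. The problem is to minimize $\xi$ subject to $z\in\hat Z$ and $\xi\ge\hat\ell_c(z)$ for the retained cuts.

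Let $\zeta$ be the vector of slacks of the cuts in $S_a$ and the constraints in $B_a$. Let $x$ be the free part of $z$. By the definition of $\nu^a$,

$$\Big(\sum_c\hat\lambda_c\Big)\xi=\text{const}+\sum_c\hat\lambda_c\zeta_c+\sum_F\hat\pi_F\zeta_F+(\nu^a)^Tx.\tag{16}$$

By Lemma A.5 and (S.1), the multipliers in (16) lie between $\Omega(\varepsilon\lambda_a)$ and $O^*(1)$, while $\nu^a=O^*(\varepsilon^2)\lambda_a$.

Equation (16) recovers $\xi$ from $(\zeta,x)$, and the matrix $N_a^T$ then recovers the fixed variables. So $(z,\xi)$ is an affine function of $(\zeta,x)$ with Lipschitz constant $O^*(1)$. Let $Y(x)$ be the point with $\zeta=0$ and free part $x$.

At $(p(t_a),\,q(\theta(t_a)-M/2))$ the free part is zero, and $\zeta=O^*(\varepsilon^2)$ by Lemmas A.2 and A.4(c). So if $|x_k|\le1.01\eta_k$ for all $k$, then $Y(x)$ is within $O^*(\varepsilon^2)$ of this point. By the binding constraints, its fixed variables outside the stack are within $O^*(\delta)$ of 1, $-\eta_k$ or $\eta$. Hence $Y(x)$ is close to $p(t_a)$.

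The remaining constraints have the following slacks at $Y(x)$.

- An old cut outside $S_a$ has slack at least $q/3$, by Lemmas A.2 and A.4(a).
- For a free $k$, the bound $y_k\ge-\eta_k$ or $s_k\le\eta$, and the gates controlled by route variables, have slacks $\eta_k\pm x_k+O^*(\delta)$. Both signs occur.
- Every other constraint has slack at least $\eta/J$.

Thus $Y(x)$ is feasible whenever $|x_k|\le(1-\varepsilon)\eta_k$ for all $k$. At $Y(0)$, all these slacks are at least $\eta/(2J)$.

Now take an optimal solution, and suppose $\|\zeta\|_1=N>0$. Its route variables are $1+O^*(N+\delta)$, so the bounds and gates give

$$|x_k|\le\eta_k+O^*(N+\delta).\tag{17}$$

The point $Y(x)$ violates each constraint by at most $O^*(N)$. Mixing it with $Y(0)$ shows that $Y((1-\kappa)x)$ is feasible for some $\kappa\in[0,1]$ with $\kappa=O^*(N/\eta)$. Moving to this point changes the right side of (16) by at most

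$$-\Omega(\varepsilon\lambda_a)N+\kappa\,O^*(\varepsilon^2\lambda_a)(\eta+N)\le-\Omega(\varepsilon\lambda_a)N+O^*(\varepsilon^2\lambda_a)N<0.$$

This contradicts optimality, so $\zeta=0$. By (17), the solution is close to $p(t_a)$ and has the stated value.

Finally, compare it with the feasible point whose free coordinates are $-(1-\varepsilon)\eta_k\operatorname{sign}\nu^a_k$. By (16),

$$\sum_k|\nu^a_k|\big(\eta_k+x_k\operatorname{sign}\nu^a_k\big)\le\varepsilon\sum_k|\nu^a_k|\eta_k=O^*(\varepsilon^5)\lambda_a.$$

By (17), each summand on the left is at least $-O^*(\varepsilon^6)\lambda_a$. So each is $O^*(\varepsilon^5)\lambda_a$. If $|\nu^a_k|\ge m_k\lambda_a/2$, it follows that $\eta_k+x_k\operatorname{sign}\nu^a_k=O^*(\varepsilon^3)=o(\eta_k)$. ■

This completes the induction. The algorithm visits a point close to $p(t)$ for every stop $t$, in order, and there are more than $2^J$ stops.

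All terms of (6) are nonnegative at $p(t)$, and the stop itself contributes $(1+o(1))qM/2$. So each iterate has $f\ge qM/3$. By Lemma A.6, each model has minimum at most $-qM/3$. Since $-q\le\min_{\hat Z}f\le f(0)=0$, Theorem 3.1 follows. ■
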